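\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\dhat}{\hat{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Short Proof of the $2N$ Bound for\\ Monotonic Filtering After a Source Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed collection sums the values held by a network along an adaptively maintained spanning tree. While the tree is being rebuilt, a value may be counted many times. Monotonic filtering limits this by letting data pass only when the hop-count estimate falls by exactly one. Zainab, Audrito, Dasgupta and Beal showed that in a static, connected, synchronous network of $N$ devices with unit values, no filtered partial sum exceeds $2N$ after a single source switch from steady state. This paper gives a short, self-contained proof of their full theorem. The sum of time and distance estimate is conserved as data moves, and each device takes any given value of this sum at most twice. The proof allows any two distinct devices as the old and new source, and any tie-breaking. An example reaching $2N-3$ shows that the factor two cannot be lowered.
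\end{abstract}

\section{Introduction}

This paper gives a simple explanation of why \emph{monotonic filtering} keeps transient overestimates in distributed collection within a factor of two after a source switch. Collection is one of the standard building blocks of aggregate computing \cite{viroli}. Devices estimate their distances to a source, use the estimates to choose parents, and forward partial sums to those parents. The source eventually learns a network-wide total, such as the number of devices.

The procedure is self-stabilizing \cite{viroli,abf}, but its outputs before stabilization can be far from correct. Mo, Beal and Dasgupta \cite{error} analyzed the duplication and loss of values during transients, and Audrito and Bergamini \cite{resilient} studied more resilient collection rules. Zainab, Audrito, Dasgupta and Beal \cite{line} found that moving the source across a line graph produces a quadratic overestimate, and introduced monotonic filtering to remove it.

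The same authors treated general graphs in \cite{general}; see also the conference version \cite{conf}. For a static, connected, synchronous network of $N$ devices with unit values and hop-count distances, they bounded every partial sum by $2N$ after one source switch from steady state. Theirs is the only earlier proof we know of. Its five lemmas divide the network into three moving regions, determine the distance estimates in each, bound the inflow to one region from each of the other two, and carry these bounds through an induction on the layers around the new source.

We replace this accounting by a conservation law. Stamp the unit that a device contributes in a round with the round number plus the device's distance estimate. A filtered transfer takes one round and lowers the estimate by one, so only units with equal stamps are ever added together. A device's estimate does not decrease before news of the new source reaches it, and is constant afterwards. The device therefore issues each stamp at most twice, which gives $2N$. The complete proof takes two short lemmas and uses no outside result.

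Several ingredients have precedents. Lemma~\ref{ldist} is a compressed form of \cite[Lemma~2]{general}, proved afresh with two of the three regions merged. Our proof of (\ref{t1}) follows the idea of \cite[Lemma~3]{general}, and sums over a whole layer appear in \cite[Lemma~5]{general}. On a fixed tree, the constancy of time plus depth along a message's route is the familiar basis of pipelined aggregation; see, e.g., \cite{madden,elkin}. What we add is the observation that the filter preserves this invariant while the tree changes, and that counting repeated stamps then proves the bound.

Section~\ref{sprel} sets up the model, and Section~\ref{sdist} bounds the distance estimates. Section~\ref{sacc} proves the theorem. Section~\ref{sex} shows that the factor two is needed, and Section~\ref{sconc} concludes.

\section{Preliminaries}\label{sprel}

Let $G=(V,E)$ be a fixed, connected, undirected graph with $N\geq 2$ nodes, and let $\cN(i)$ be the set of neighbors of $i$. All nodes update in synchronous rounds indexed by the integers. Each node holds the value $1$, so the correct total is $N$.

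\subsection{The Basic Approach}

Distances are estimated by the Adaptive Bellman-Ford algorithm \cite{abf}. The source at time $t$ sets $\dhat_i(t)=0$, and every other node sets
\begin{equation}\label{abf}
\dhat_i(t)=1+\min_{j\in\cN(i)}\dhat_j(t-1).
\end{equation}
The \emph{constraining node} $c_i(t)$ is any one neighbor attaining this minimum, or $i$ itself if $i$ is the source. Given its set of children $C_i(t)$, node $i$ computes the \emph{accumulate}
\begin{equation}\label{acc}
a_i(t)=1+\sum_{j\in C_i(t)}a_j(t-1).
\end{equation}

\subsection{Quadratic Overestimates}

Without filtering, the children of $i$ are the nodes that chose $i$ as their constraining node in the preceding round. If $G$ is a line in steady state and the source moves from one end to the other, the accumulate at the new source then reaches at least $N(N+1)/2-1$ \cite{line}. This fact is motivation only.

\subsection{Monotonic Filtering}

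The filter of \cite{line,general} also requires the estimate to fall by exactly one across each transfer:
\begin{equation}\label{filter}
\begin{split}
C_i(t)=\{\,j \mid{}& c_j(t-1)=i \text{ and}\\
&\dhat_j(t-1)=\dhat_i(t)+1\,\}.
\end{split}
\end{equation}
Since each node has one constraining node per round, the sets $C_i(t)$, $i\in V$, are pairwise disjoint for each $t$.

\subsection{Definitions and Assumptions}

Fix distinct nodes $s$ and $r$, the old and the new source. Write $q_i$ for the hop distance from $i$ to $s$, and $p_i$ for that from $i$ to $r$. Each of these changes by at most one along an edge.

\begin{assumption}\label{ass}
The network runs (\ref{abf})--(\ref{filter}). The source is $s$ for $t\leq 0$ and $r$ for $t\geq 1$. For $t\leq 0$ the network is in steady state: $\dhat_i(t)=q_i$, the constraining nodes form a shortest-path tree rooted at $s$, and $a_i(t)$ is the size of the subtree at $i$.
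\end{assumption}

If the steady state is given only at $t=0$, we repeat it at all earlier times. Thus (\ref{acc}) holds for every integer $t$, and all accumulates are at least $1$.

Assumption~\ref{ass} covers the setting of \cite{general}, where $r=0$ and $s=D-1$ is a node farthest from $r$. We place no condition on the positions of $r$ and $s$. The theorem refers to the following partition of $V$, taken from \cite{general}.

\begin{definition}\label{dsets}
For each integer $t$, let
\begin{align*}
\cI_0(t)&=\{i \mid p_i<t\},\\
\cI_1(t)&=\{i \mid p_i\geq t,\ q_i<t\},\\
\cI_2(t)&=\{i \mid p_i\geq t,\ q_i\geq t\}.
\end{align*}
\end{definition}

\section{Evolution of Distance Estimates}\label{sdist}

Each node goes through two phases, separated by the arrival of news from $r$.

\begin{lemma}\label{ldist}
Under Assumption~\ref{ass}, every node $i$ and integer $t$ satisfy
\begin{equation}\label{late}
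\dhat_i(t)=p_i \quad\text{if } t>p_i,
\end{equation}
and
\begin{equation}\label{early}
\max\{q_i,t\}\leq\dhat_i(t)\leq\max\{q_i,t+1\} \quad\text{if } t\leq p_i.
\end{equation}
\end{lemma}

\begin{proof}
For $t\leq 0$ only (\ref{early}) applies, and it holds because $\dhat_i(t)=q_i$. Let $t\geq 1$ and assume the lemma at time $t-1$.

Suppose $t>p_i$. The case $i=r$ is immediate. Otherwise, every neighbor $j$ has
\[
\dhat_j(t-1)\geq\min\{p_j,t-1\}\geq p_i-1.
\]
A neighbor with $p_j=p_i-1$ attains this bound by (\ref{late}). So (\ref{abf}) gives $\dhat_i(t)=p_i$.

Suppose $t\leq p_i$. Then $i\neq r$, and every neighbor $j$ has $t-1\leq p_j$. Substituting (\ref{early}) for these neighbors into (\ref{abf}) gives
\[
\max\{\mu,t\}\leq\dhat_i(t)\leq\max\{\mu,t+1\},
\]
where $\mu=1+\min_{j\in\cN(i)}q_j$. If $i\neq s$, then $\mu=q_i$. If $i=s$, then $q_i=0$ and $\mu=2\leq t+1$. Either way (\ref{early}) follows.
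\end{proof}

\section{Accumulates Under Monotonic Filtering}\label{sacc}

Define the \emph{stamp} of node $j$ at time $\tau$ to be
\[
\phi_j(\tau)=\tau+\dhat_j(\tau).
\]
The filter (\ref{filter}) forces $\phi_j(\tau-1)=\phi_k(\tau)$ whenever $j\in C_k(\tau)$. Hence an accumulate can include only contributions that bear its own stamp, as the next lemma makes precise.

\begin{lemma}\label{lcount}
Under Assumption~\ref{ass}, $a_i(t)$ is at most the number of pairs $(j,\tau)$ with $\tau\leq t$ and $\phi_j(\tau)=\phi_i(t)$.
\end{lemma}

\begin{proof}
Let $L(\tau)=\{j\mid\phi_j(\tau)=\phi_i(t)\}$ and $A(\tau)=\sum_{j\in L(\tau)}a_j(\tau)$. The sets $C_k(\tau)$, $k\in L(\tau)$, are disjoint subsets of $L(\tau-1)$. Summing (\ref{acc}) over $L(\tau)$ therefore gives
\[
A(\tau)\leq|L(\tau)|+A(\tau-1).
\]
For all sufficiently negative $\tau$ the set $L(\tau)$ is empty, as then $\phi_j(\tau)=\tau+q_j<\phi_i(t)$ for every $j$. Since $i\in L(t)$, we get $a_i(t)\leq A(t)\leq\sum_{\tau\leq t}|L(\tau)|$.
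\end{proof}

We can now prove the main result, which is Theorem~2 of \cite{general}.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, at every time $t$,
\begin{align}
a_i(t)&\leq 2N &&\text{for all } i\in\cI_0(t),\label{t0}\\
a_i(t)&=1 &&\text{for all } i\in\cI_1(t),\label{t1}\\
a_i(t)&\leq N &&\text{for all } i\in\cI_2(t).\label{t2}
\end{align}
\end{theorem}

\begin{proof}
\textbf{Proof of (\ref{t0}):}
Fix a node $j$. For $\tau\leq p_j$, (\ref{early}) gives
\[
\dhat_j(\tau-1)\leq\max\{q_j,\tau\}\leq\dhat_j(\tau),
\]
and for $\tau>p_j$ the estimate is constant by (\ref{late}). Thus $\phi_j$ is strictly increasing on each of the ranges $\tau\leq p_j$ and $\tau>p_j$, and takes the value $\phi_i(t)$ at most once in each. Lemma~\ref{lcount} gives $a_i(t)\leq 2N$.

\smallskip\noindent
\textbf{Proof of (\ref{t2}):}
If $i\in\cI_2(t)$, then $\phi_i(t)\geq 2t$ by (\ref{early}). For $p_j<\tau\leq t$ we have $\phi_j(\tau)=\tau+p_j<2t$. So the second range contributes no pair in Lemma~\ref{lcount}, and $a_i(t)\leq N$.

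\smallskip\noindent
\textbf{Proof of (\ref{t1}):}
If $i\in\cI_1(t)$, any $j$ equal or adjacent to $i$ has $p_j\geq t-1$ and $q_j\leq t$. Then (\ref{early}) gives $\dhat_j(t-1)\leq t\leq\dhat_i(t)$, so the filter rejects $j$. Hence $C_i(t)$ is empty and $a_i(t)=1$.
\end{proof}

Nothing in the proof depends on how ties in (\ref{abf}) are broken, and the choice may vary from round to round. The proof also applies if each node $j$ holds a fixed value $v_j\geq 0$ in place of $1$, with subtree sums as the steady state. Counting each pair $(j,\tau)$ with weight $v_j$ replaces the right sides of (\ref{t0})--(\ref{t2}) by $2\sum_j v_j$, $v_i$ and $\sum_j v_j$.

\section{Example}\label{sex}

The averaged simulations in \cite{general} showed no overestimates under filtering. In the worst case, however, almost every node is counted twice.

Let $N\geq 4$. Take a path $r,u,s$ and a set $W$ of $N-3$ further nodes, each adjacent to exactly $r$ and $u$. Here $s$ is the node farthest from $r$, as in \cite{general}. The distance estimates are:
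\[
\begin{array}{c|cccc}
 & r & u & s & w\in W\\ \hline
t=0 & 2 & 1 & 0 & 2\\
t=1 & 0 & 1 & 2 & 2\\
t=2 & 0 & 1 & 2 & 1
\end{array}
\]
At time $1$, every node of $W\cup\{s\}$ has estimate $2$ and is constrained by $u$. Since $\dhat_u(2)=1$, all of them belong to $C_u(2)$, and so $a_u(2)\geq N-1$. At time $2$, every node of $W\cup\{u\}$ has estimate $1$ and is constrained by $r$, so all of them belong to $C_r(3)$. Therefore
\[
a_r(3)\geq 1+(N-1)+(N-3)=2N-3.
\]
No ties occur in these choices. Each $w\in W$ issues the stamp $3$ at both time $1$ and time $2$, and both contributions reach $r$ together. Thus $2N$ in (\ref{t0}) cannot be replaced by $\alpha N$ for any constant $\alpha<2$.

\section{Conclusion}\label{sconc}

Monotonic filtering conserves time plus estimated distance along every transfer. After one source switch from steady state in a static synchronous network, each node takes any value of this quantity at most twice. Together these facts give the $2N$ bound of \cite{general}, which is tight to within an additive $3$.

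The conservation law uses only the form of the filter, whereas Lemma~\ref{ldist} relies on a single switch in a fixed graph. Bounding how often a stamp can repeat under overlapping switches or device motion is a natural next step.

\end{document}
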